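# LIFETIME OF THE FAST EQUILIBRIUM OF SGD IN DEEP NORMALIZED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SGD with learning rate $\eta$ and weight decay $\lambda$ is conjectured to bring a normalized network to equilibrium in $O(1/(\eta\lambda))$ steps. For the SDE model with one normalized parameter vector, Li, Wang & Wang (2024) proved that a local equilibrium is reached, and that trajectories remain trapped for $\exp(c(\eta\lambda)^{-1/2})$ steps. We show that this trapping law fails when neurons or layers are normalized separately. If $n-1$ nested parts of the network can be switched off at a minimizer, then under nondegeneracy assumptions the mean exit time is at most $\exp(C(\eta\lambda)^{-1/(n+1)})$. For two-layer networks we prove a matching lower bound, so the exponent is exactly $1/3$. For a solvable chain of any depth we obtain the exponent $1/(n+1)$ together with its sharp constant. The mechanism is that weight decay raises the effective learning rate of a layer whose gradient is nearly zero, and that this gain multiplies across layers.

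## 1 INTRODUCTION

In a normalized network, weight decay does not change the function being computed. It shrinks the weights, and thereby raises the effective learning rate. The update

$$x\leftarrow(1-\eta\lambda)x-\eta\nabla L_k(x),\tag{1}$$

with $L_k$ drawn uniformly from $K$ batch losses, is commonly modelled by

$$\mathrm dX=-\eta\nabla L(X)\,\mathrm dt-\eta\lambda X\,\mathrm dt+\eta\sigma(X)\,\mathrm dB.\tag{2}$$

Here $L$ is the mean of the $L_k$, and $\sigma$ has columns $\sigma_k=K^{-1/2}\nabla(L_k-L)$.

**Conjecture 1.1** (Fast Equilibrium; Li, Lyu & Arora, 2020). *Under (2), the law of the output of a normalized network stabilizes in time $O(1/(\eta\lambda))$.*

Wang & Wang (2022) proved a local version for isolated minima and isotropic noise. Li, Wang & Yu (2022) treated one analytic manifold of minima, and Li, Wang & Wang (2024) allowed several smooth ones. The main technical result of the last paper, its Proposition 4.2, keeps a trajectory in a small neighborhood of its manifold of minima for time

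$$\exp\big(c(\eta\lambda)^{-1/2}\big).\tag{3}$$

This is the guaranteed lifetime of the local equilibrium. That paper ends by asking about the role of the architecture.

These works have a single scale invariance and hence a single effective learning rate. The proof of (3) treats that rate as a control variable in a compact range. A network that normalizes each neuron or layer has many such rates, and is not covered. We show that these rates need not stay in a compact range, and that their fluctuations change the exponent in (3).

### 1.1 NOTATIONS AND ASSUMPTIONS

The parameter consists of finitely many *blocks* $x_j\in\mathbb R^{d_j}\setminus\{0\}$, with $d_j\ge2$. Each $L_k$ is a smooth function of the directions $\theta_j=x_j/|x_j|$, so it is a function on $\mathbb M=\prod_j\mathbb S^{d_j-1}$.

The blocks form a rooted forest. A non-root block $j$ has a parent $j^+$ and a *gate* $w_j$, which is one coordinate of $\theta_{j^+}$. Distinct blocks have distinct gates. A gate is *closed* where it vanishes and *open* elsewhere. A function is *gated* if, on each set $\{w_j=0\}$, it does not depend on block $j$ or its descendants.

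For example, in $\sum_jw_j\phi(\theta_j\cdot x)$ the output layer is the root, and the output weight of a neuron is its gate. The recursion $h_l=\phi(v_l\cdot x+w_{l+1}h_{l+1})$, with blocks $(v_l,w_{l+1})$, gives a chain.

Put $G_j=1$ for roots and $G_j=w_jG_{j^+}$ otherwise. If $f$ is smooth and gated, its gradient in block $j$ vanishes with every factor of $G_j$. Therefore

$$\nabla_jf=G_j\hat\nabla_jf\quad\text{with }\hat\nabla_jf\text{ smooth.}\tag{4}$$

**Assumption 1.2.**

**(i). (Gated architecture)** *The $L_k$ are gated, and $L=\mathrm{const}+\frac12|r|^2$ for a smooth gated residual $r:\mathbb M\to\mathbb R^p$. By (4), we write $G_j\hat\sigma_j$ for the part of $\sigma$ in block $j$, and $\partial_jr=G_jJ_j$.*

**(ii). (Regular minima)** *$\Gamma$ is a connected component of $r^{-1}(0)$. At each point of $\Gamma$, the components of $\mathrm dr$ and the differentials of the closed gates are linearly independent.*

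**(iii). (Controllability)** *The map $\hat\sigma=(\hat\sigma_j)_j:\mathbb R^K\to T_\theta\mathbb M$ is onto for every $\theta$.*

Suppose that the closed gates at some point belong to $n-1$ blocks, each a descendant of the previous one. Denote these gates by $w^{(1)},\dots,w^{(n-1)}$. The *level* of a block $j$ is the number of them that are factors of $G_j$. Levels run from $0$ to $n-1$, and $w^{(l+1)}$ is a coordinate of a block of level $l$. Let $J^{(l)}$ be the joint map formed by the $J_j$ of level $l$.

**Assumption 1.3. (Depth $n\ge2$)** *There is such a point $\theta^\circ\in\Gamma$. At this point $J^{(n-1)}\ne0$, and for $1\le l\le n-2$ the map $J^{(l)}$ is onto on $\ker\mathrm dw^{(l+1)}$.*

**Remark 1.4.**

- By Sard's theorem, (ii) holds for almost every label vector subtracted from $r$.
- Condition (iii) replaces the controllability assumption of Li, Wang & Wang (2024). Like theirs, it requires batch losses to vary along $\Gamma$. Unlike theirs, it also asks for noise normal to $\Gamma$, and it allows the vanishing that (4) forces.
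- For $n=2$, Assumption 1.3 says that some unit which can affect the residual is switched off at some minimizer. For larger $n$, it also asks each intermediate level to be overparametrized.

Section 5 verifies the assumptions in examples.

### 1.2 SELF-HEATING WHEN THE NORMALIZATION IS NOT UNIQUE

Here is the heuristic behind the results. Weight decay fixes the long-run angular speed of every block, whatever the size of its gradient (Wan et al., 2021; Kosson et al., 2024). A block behind a nearly closed gate therefore shrinks until its effective learning rate, which acts as its temperature, is unusually large.

Holding a gate at size $N^{-1/2}$ has probability about $e^{-CN}$ and raises the temperature behind it by a factor $\sqrt N$. For nested gates the costs add, while the factors multiply. The gates can then be reopened, outermost first, before the heat is lost. The innermost block is left at temperature $\sqrt{\eta\lambda}\,N^{(n-1)/2}$. Balancing $N$ against the inverse of this temperature gives $N=(\eta\lambda)^{-1/(n+1)}$.

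The exit theory of Freidlin & Wentzell (2012), its version for SGD (Azizian et al., 2024), and the recent treatment of singular wells (Wang & Zhu, 2026) all work at a prescribed temperature. Shrinking norms are known to cause loss spikes by making the discrete update unstable (Lobacheva et al., 2021; Li, Zhou & Xu, 2026). In our escape, all effective learning rates are $O(1/N)$, far below that threshold.

Averaging a Boltzmann factor over a random temperature is the idea of superstatistics (Beck & Cohen, 2003). Products across layers also produce heavier tails in Bayesian networks (Vladimirova et al., 2019).

## 2 STATEMENT OF MAIN RESULTS

### 2.1 PRELIMINARIES ON THE SDE MODEL

Put $\varepsilon=\sqrt{\eta\lambda}$ and $z=(\lambda/\eta)^{1/4}X$. From now on, one unit of time is $1/(\eta\lambda)$ steps. Equation (2) becomes

$$\mathrm dz=-\varepsilon^{-1}\nabla L(z)\,\mathrm dt-z\,\mathrm dt+\sigma(z)\,\mathrm dB.\tag{5}$$

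Let $\gamma_j=|z_j|^4$ and $q_j=G_j^2\|\hat\sigma_j\|_F^2\asymp G_j^2$. Itô's formula, applied blockwise as in Li, Lyu & Arora (2020), gives

$$\mathrm d\theta_j=\frac{G_j}{\sqrt{\gamma_j}}\Big(-\varepsilon^{-1}J_j^\top r\,\mathrm dt+\hat\sigma_j\,\mathrm dB\Big)-\frac{q_j}{2\gamma_j}\theta_j\,\mathrm dt,\tag{6}$$

$$\dot\gamma_j=-4\gamma_j+2q_j.\tag{7}$$

The initial values $\gamma_j(0)$ lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ with $\gamma_+\ge\max q_j$. Then $0<\gamma_j\le\gamma_+$ at all times. Constants $c,C>0$ never depend on $\varepsilon$, which is assumed small. Define

$$\omega_j=\frac{G_j^2}{\gamma_j},\quad\kappa_j=\frac{G_j^2}{\sqrt{\gamma_j}},\quad\Omega=\sum_j\omega_j,\quad\kappa=\sum_j\kappa_j,\quad\mathcal K=\sum_j\kappa_jJ_jJ_j^\top.$$

Writing (7) for $\log\gamma_j$ and for $\sqrt{\gamma_j}$ gives the pathwise bounds

$$\int_s^t\Omega\le C(t-s)+C\max_j\log\frac{\gamma_+}{\gamma_j(s)},\qquad\int_s^t\kappa\le C(1+t-s).\tag{8}$$

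For $\ell=\frac12|r|^2$ and $\mathcal D=\varepsilon^{-1}r^\top\mathcal Kr$, equation (6) gives

$$\mathrm d\ell=\big(-\mathcal D+O(\Omega)\big)\mathrm dt+\mathrm d\mathcal M,\qquad\mathrm d\langle\mathcal M\rangle\le C\varepsilon\kappa\mathcal D\,\mathrm dt,\tag{9}$$

where $\mathcal M$ is a martingale.

### 2.2 MAIN RESULTS

**Definition 2.1.** *A well is an open neighborhood $D\subset\mathbb M$ of $\Gamma$ whose closure contains no critical point of $L$ outside $\Gamma$. The exit time of $\theta$ from $D$ is $\tau_D$.*

By Assumption 1.2.(ii) and compactness, on $\overline D$ we have

$$\mathcal D\ge c|r|^2/\varepsilon,\qquad|r|\ge c\operatorname{dist}(\theta,\Gamma).\tag{10}$$

**Theorem 2.2.** *Under Assumptions 1.2 and 1.3, every sufficiently small well satisfies*

$$\mathbb E\tau_D\le\exp\big(C(\eta\lambda)^{-1/(n+1)}\big),$$

*uniformly in the initial position.*

*More precisely, there is a point $\theta^*\in\Gamma$ with the following property. The bound holds for any well such that some point outside $\overline D$ can be reached from $\theta^*$ by moving only the blocks of level $n-1$, with all gates open.*

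**Theorem 2.3.** *Suppose that Assumption 1.2 holds and that every gate is a coordinate of a root block. For each well $D$ there is $c>0$ such that*

$$\mathbb P\big(\tau_D\le\exp(c(\eta\lambda)^{-1/3})\big)\to0\quad\text{as }\eta\lambda\to0,$$

*uniformly over initial positions in some neighborhood of $\Gamma$.*

Together, these theorems give the lifetime $\exp(\Theta((\eta\lambda)^{-1/3}))$ for two-layer networks of any fixed width that satisfy both assumptions.

The third result concerns an arbitrary landscape whose noise arrives through a chain of normalized layers. Take blocks $\theta_l\in\mathbb S^{m_l}$ for $0\le l\le n-1$, and write $\theta_l=(v_l,w_{l+1})$ for $l\le n-2$. The linear network with these blocks has coefficient vector

$$\beta=(v_0,\ w_1v_1,\ w_1w_2v_2,\ \dots,\ w_1\cdots w_{n-1}\theta_{n-1})\in\mathbb S^{d-1},\qquad d=1+\textstyle\sum_lm_l.\tag{11}$$

Let the noisy labels $y_k$ range over the $2d$ vectors $\pm\sqrt d\,e_i$. For a smooth function $U$, set

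$$L_k=U(\theta_{n-1})+\tfrac12|\beta-y_k|^2.\tag{12}$$

**Theorem 2.4.** *Let $D\subset\mathbb S^{m_{n-1}}$ be a component of $\{U<\Delta\}$, with $\Delta>0$. Suppose that the critical points of $U$ in $\overline D$ form a connected proper submanifold on which $U=0$. Let $\tau$ be the exit time of $\theta_{n-1}$ from $D$ in the model (12), from a fixed initial state with $\theta_{n-1}\in D$. Then, in probability as $\eta\lambda\to0$,*

$$(\eta\lambda)^{\frac1{n+1}}\log\tau\longrightarrow(n+1)\Big(\frac{m_0\Delta^2}{2}\prod_{l=0}^{n-2}c_l\Big)^{\frac1{n+1}},$$

*where $c_l=\frac{m_{l+1}}4\big(b_l+\sqrt{b_l^2-1}\big)^2$ and $b_l=1+\frac1{2m_l}$.*

For $n=1$, the formula is the Arrhenius law of order (3). In (12) the noise is gated but the mean loss is not. For $n\ge3$, we prove a matching lower bound only in this model, and not throughout the class of Theorem 2.2. Theorem 2.4 is proved in Appendix B.

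## 3 ESCAPE THROUGH NESTED GATES

We steer the process along prescribed paths. Cancelling the drift $\varepsilon^{-1}\nabla L$ by a change of measure would cost as much as (3). We therefore need a tracking estimate whose cost does not depend on the strength of that drift.

**Definition 3.1.** *An itinerary on $[0,T]$ consists of a piecewise $C^1$ path $\bar\theta$ with all gates open, a positive solution $\bar\gamma$ of (7) along it, and a Lipschitz rate $\nu\ge1$. Bars denote values along the path. For a constant $C_0$ and a time $T_0\le T$, we require:*

*(a) $\bar\omega_j\le C_0\nu$ for each block, and $\bar\omega_{j^+}\le C_0\nu\bar w_j^2$ for each gate;*

*(b) $|\dot{\bar\theta}_j|^2\le C_0\nu\bar\omega_j$ and $|\dot\nu|\le C_0\nu^2$;*

*(c) $|\bar r|\le C_0\varepsilon\sqrt\nu$;*

*(d) $\bar{\mathcal K}\succeq C_0^{-1}\bar\kappa I$ for $t\le T_0$, and $\bar\kappa\le C_0\varepsilon\nu$ for $t>T_0$.*

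*Its widths are $\rho_j=\sqrt{\bar\omega_j/\nu}$.*

**Proposition 3.2.** *Given $C_0$, there are $\delta_0,C_1>0$ such that every $\delta\in(0,\delta_0]$ admits $\delta',C>0$ with the following property. Suppose that $\gamma(0)=\bar\gamma(0)$ and that $\operatorname{dist}(\theta_j,\bar\theta_j)\le\delta'\rho_j$ at time $0$. Then, with probability at least $\exp(-C-C\int_0^T\nu)$,*

$$\operatorname{dist}(\theta_j,\bar\theta_j)\le\delta\rho_j\quad\text{and}\quad C_1^{-1}\le\gamma_j/\bar\gamma_j\le C_1\qquad\text{for all }j\text{ and }t\le T.$$

The proof is in Appendix A.1. In the rest of this section, $N=\varepsilon^{-2/(n+1)}$.

**Lemma 3.3.** *For small $a_*>0$ there is a smooth map $\Theta:[0,a_*]^{n-1}\to\Gamma$ with $\Theta(0)=\theta^\circ$ and $w^{(l)}(\Theta(a))=a_l$. Its blocks of level $l\le n-2$ depend only on $a_1,\dots,a_{l+1}$.*

*Proof.* Choose coordinates $y_l$ for level $l$, centered at $\theta^\circ$. Write $r=\sum_lr_l$, where

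$$r_l=r(y_0,\dots,y_l,0,\dots,0)-r(y_0,\dots,y_{l-1},0,\dots,0).$$

Since $r$ is gated, $r_l=w^{(1)}\cdots w^{(l)}\hat r_l$, where $\hat r_l$ is smooth and vanishes at $y_l=0$. At the origin, $\partial_{y_l}\hat r_l$ equals $J^{(l)}$ up to a nonzero factor in each block. It is onto on $\ker\mathrm dw^{(l+1)}$: for $l=0$ by Assumption 1.2.(ii), and for $1\le l\le n-2$ by Assumption 1.3.

Use the implicit function theorem to solve $\hat r_l=0$ and $w^{(l+1)}=a_{l+1}$ for $y_l$, successively for $l=0,\dots,n-2$. Finally set $y_{n-1}=0$. $\square$

Fix $a_*$ so small that these rank conditions and $J^{(n-1)}\ne0$ persist on the image of $\Theta$, and that all other gates stay open there. Put $\theta^*=\Theta(a_*,\dots,a_*)$. A short motion of level $n-1$ from $\theta^*$ makes $r\ne0$. Hence all small wells satisfy the condition in Theorem 2.2. Let $D$ be any well that satisfies it.

**Proposition 3.4.** *Given $c>0$, there is a neighborhood $O$ of $\theta^*$ such that $\mathbb P(\tau_D\le C\log N)\ge e^{-CN}$ from every state with $\theta\in O$ and all $\gamma_j\in[c,\gamma_+]$.*

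*Proof.* We construct an itinerary with a preliminary rate $\nu_0$. Until the last phase, $\bar\theta=\Theta(a)$.

- **Phase 0.** Set all $a_l=a_*e^{-t/n}$ until they reach $N^{-1/2}$. Put $\nu_0=a_1^{-2}$.
- **Phase $k$, for $1\le k\le n-1$.** Raise $a_k$ linearly to $a_*$ in time $N^{-k}$. Put $\nu_0=N^{k+1}$.
- **Phase $n$.** Move level $n-1$ along a fixed path to a point outside $\overline D$, in time $N^{-n}$. Put $\nu_0=N^{n+1}=\varepsilon^{-2}$.

In Phase 0, a block of level $l$ has $\bar G_j^2\asymp a_1^{2l}$, which decays at a rate less than $2$. By (7), $\bar\gamma_j\asymp\bar G_j^2$. Thus $\bar\omega_j\asymp1$ and $\bar\kappa\asymp1$, and at the end of the phase

$$\bar\gamma_j\asymp N^{-l}.\tag{13}$$

In Phase $k\ge1$, we have $\bar G_j^2\asymp1$ for $l<k$ and $\bar G_j^2\asymp a_k^2N^{k-l}$ for $l\ge k$. In either case $\bar\gamma_j$ gains at most $CN^{-l}$, so (13) persists. Consequently

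$$(\bar\omega_j,\bar\kappa_j)\asymp\begin{cases}(N^l,\ N^{l/2})&l<k,\\(a_k^2N^k,\ a_k^2N^{k-l/2})&l\ge k.\end{cases}\tag{14}$$

We now check Definition 3.1 for $\nu_0$, apart from the bound on $\dot\nu$. Conditions (a) and (b) are clear in Phase 0. In Phase $k$, (a) holds because $\bar\omega_j\le CN^k$ and every squared gate is at least $c/N$. Only levels $l\ge k-1$ move. Their speeds are $O(N^k)$ and they have $\bar\omega_j\ge cN^{k-1}$, which gives (b). Condition (c) holds because $\bar r=0$ before Phase $n$, and $\varepsilon\sqrt{\nu_0}=1$ during it.

For (d), let $T_0$ be the start of Phase $n-1$. Before $T_0$, the sum $\bar\kappa$ is comparable to the weights of one level $l\le n-2$, and $J^{(l)}$ is onto. After $T_0$,

$$\bar\kappa\le CN^{(n-1)/2}=C\varepsilon N^n\le C\varepsilon\nu_0.$$

Define $1/\nu(t)=\inf_{t'}\big(1/\nu_0(t')+|t-t'|\big)$. Then $\nu\ge\nu_0$ and $|\dot\nu|\le\nu^2$, so all conditions hold. The function $1/\nu_0$ is nonincreasing, and is $1$-Lipschitz within each phase. If $t_k$ is the start of Phase $k$, it follows that

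$$\nu(t)\le\nu_0(t)+\sum_{k=1}^n\frac1{N^{-k-1}+|t-t_k|}.$$

Hence $\int\nu\le CN$. The initial widths are bounded below, and the final widths are $O(1/N)$. Proposition 3.2 completes the proof. $\square$

To repeat this attempt, the process must be able to return to $O$ with norms bounded below. This requires proof, because failed attempts can leave some norms arbitrarily small. Call a state *$\Lambda$-moderate* if

$$\theta\in\overline D,\qquad|r|\le\Lambda\sqrt\varepsilon,\qquad\Omega\le\Lambda,\qquad\min_j|G_j|\ge\varepsilon^\Lambda.$$

The next three lemmas are proved in Appendix A.2.

**Lemma 3.5.** *There is $\Lambda$ such that, for every bounded stopping time $S\le\tau_D$, the expected time before $S$ spent in states that are not $\Lambda$-moderate is at most $\frac12\mathbb ES+C$.*

**Lemma 3.6.** *Given $\Lambda$, there are $c,T_c>0$ with the following property. For every $\delta>0$ and every $\Lambda$-moderate initial state, with probability at least $\varepsilon^{C(\delta)}$, at time $T_c$ we have $\operatorname{dist}(\theta,\Gamma)\le\delta$ and all $\gamma_j\ge c$.*

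**Lemma 3.7.** *Given $c>0$ and an open set $O$ meeting $\Gamma$, there is $\delta>0$ such that $\mathbb P(\theta(1)\in O)\ge\delta$ whenever $\varepsilon\le\delta$, $\operatorname{dist}(\theta(0),\Gamma)\le\delta$ and all $\gamma_j(0)\in[c,\gamma_+]$.*

*Proof of Theorem 2.2.* Take $\Lambda$ from Lemma 3.5 and $c$ from Lemma 3.6. Take $O$ from Proposition 3.4, applied with $ce^{-4}$, and then $\delta$ from Lemma 3.7. By the Markov property, from every moderate state the process exits within time $T_1=C\log N$ with probability at least $e^{-CN}$.

Start a trial of duration $T_1$ at the first moderate time. Start each later trial at the first moderate time after the previous one ends. The trials cover all moderate times, and the expected number started before $\tau_D$ is at most $e^{CN}$. Lemma 3.5 with $S=\tau_D\wedge t$ gives

$$\mathbb ES\le T_1e^{CN}+\tfrac12\mathbb ES+C.$$

Now let $t\to\infty$. $\square$

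## 4 TRAPPING IN TWO-LAYER NETWORKS

Assume the hypotheses of Theorem 2.3 and put $N=\varepsilon^{-2/3}$. Roots have $q_j\ge c$, so their $\gamma_j$ stay bounded below. Let $\tau'$ be the minimum of $\tau_D$ and the first time that some $\gamma_j$ equals $1/N$. Before $\tau'$ we have $\Omega\le CN$ and $\varepsilon\kappa\le C/N$.

The main point is that the loss cannot hold a gate closed. Fix a gate $w_i$ and a constant $\Lambda$. Call a state *calm* if $\kappa\le\Lambda$, $|r|^2\le1/N$ and $w_i^2\le\Lambda/N$.

**Proposition 4.1.** *There is $\alpha=\alpha(\Lambda)>0$ such that the following holds for each $S\ge1$ and all large $N$. From a calm state before $\tau'$, with probability at least $1/2$, either $\tau'$ occurs within time $S/N$ or $\int_0^{S/N}w_i^2\ge\alpha S^2/N^2$.*

*Proof.* Stop the process at $S/N$, at $\tau'$, when $\kappa=2\Lambda$, or when $|r|+|w_i|$ reaches a small constant. Choose that constant so that $\mathrm dr$ and $\mathrm dw_i$ remain independent. Until the stop, $\mathcal K\asymp I$ and $\omega_j=\kappa_j/\sqrt{\gamma_j}\le C\sqrt N$. Also

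$$\mathrm dr=-\varepsilon^{-1}\mathcal Kr\,\mathrm dt+\sum_j\kappa_jJ_j\hat\sigma_j\,\mathrm dB+O(N^{1/4})\,\mathrm dt.\tag{15}$$

To see the last term, note that a second derivative of $r$ in two non-root blocks $j,j'$ is $O(|w_j|)$, and that $|w_j|\sqrt{\omega_j\omega_{j'}}=\kappa_j\sqrt{\omega_{j'}}$. Terms involving a root are $O(\sqrt\Omega)$. Itô's formula for $|r|^2$ and the Burkholder–Davis–Gundy inequality give

$$\mathbb E\sup|r|^2+\varepsilon^{-1}\mathbb E\int|r|^2\le CS/N.\tag{16}$$

For any gate $w$, lying in a root $o$, put $Q=\kappa_o(\nabla w)^\top J_o^\top\mathcal K^{-1}$. This is a smooth function of $\theta$ and the $\kappa_j$ on a compact set. By (6) and (7),

$$\mathrm dQ=O\big(N^{1/4}|r|/\varepsilon+\sqrt N\big)\mathrm dt+O(N^{1/4})\,\mathrm dB.$$

In $w-Qr$, the leading drifts from (6) and (15) cancel. The remaining drift is $O\big(N^{1/4}(1+|r|^2/\varepsilon)\big)$. The noise coefficient is $\hat\sigma^\top\xi+O(N^{1/4}|r|)$, where

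$$\xi_j=\kappa_j\big(\mathbf 1_{j=o}\nabla w-J_j^\top Q^\top\big).$$

By (16), uniformly in time and in probability,

$$w-Qr=(w-Qr)(0)+\int(\hat\sigma^\top\xi)\cdot\mathrm dB+o(N^{-1/2}).\tag{17}$$

Since $\xi$ is bounded, every gate moves by $O(N^{-1/2})$ in probability. Thus each $\sqrt{\kappa_j}=|G_j|\gamma_j^{-1/4}$ increases by $o(1)$. With probability tending to one, the stop therefore occurs at $S/N$ or at $\tau'$.

For $w=w_i$, the vector $\xi$ is also bounded away from zero. Indeed, since $\kappa_j\ge cG_j^2$, the equality $\xi=0$ would imply $\mathrm dw_i=Q\,\mathrm dr$, and compactness makes the bound uniform. The martingale in (17) is therefore a Brownian motion $W$ run at a speed between $c$ and $C$. By scaling,

$$\inf_y\int_0^{cS/N}(y+W_u)^2\,\mathrm du\ge c'S^2/N^2$$

with probability at least $3/4$. Finally, $\int|Qr|^2=o(N^{-2})$ in probability by (16). $\square$

*Proof of Theorem 2.3.* Let $q=\min_{\partial D}\ell$, and start with $\ell\le q/2$. By (9) and (10), for small $c_1>0$ the drift of $e^{c_1N\ell}$ before $\tau'$ is at most

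$$c_1Ne^{c_1N\ell}(-c\ell/\varepsilon+CN)\le CN^2e^{C\sqrt N}.$$

Hence

$$\mathbb P(\tau_D=\tau'\le T)\le e^{-c_1Nq}\big(e^{c_1Nq/2}+CTN^2e^{C\sqrt N}\big).\tag{18}$$

It remains to consider the case $\gamma_i(\tau')=1/N$. This cannot happen before time $1$. If it happens during $[k+1,k+2]$, then (7) gives

$$\int_k^{k+1}w_i^2\le C_2/N.\tag{19}$$

On $[k,k+1]$, (8) gives $\int\kappa\le C$ and $\int\Omega\le C\log N$. The exponential martingale of $c_1N\mathcal M$ in (9) shows that $\int\mathcal D\le C\log N$, except with probability $e^{-N}$. In that case $\int|r|^2\le C\varepsilon\log N=o(1/N)$. For a large fixed $\Lambda$, the state is thus calm during at least three quarters of $[k,k+1]$.

Run successive trials of length $S/N$, each starting at the next calm time. At least $\lfloor N/(2S)\rfloor$ of them fit in the interval. By Proposition 4.1 and Azuma's inequality, except with probability $e^{-cN}$ at least $N/(8S)$ of them contribute $\alpha S^2/N^2$ to the integral in (19). For $S>8C_2/\alpha$ this contradicts (19).

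Summing over $i$ and $k\le T$, and adding (18), proves the theorem for $T=e^{cN}$ with $c$ small. $\square$

## 5 EXAMPLES

**Two-layer networks.** Let $f(x)=\sum_jw_j\tanh(\theta_j\cdot x+b_j)$, with $|w|=|\theta_j|=1$ and fixed distinct biases $b_j>0$. Let $r$ be the residual on $p$ nonzero clean inputs. Each batch also contains one ambiguous input $x_k$, with the absolute loss and a label $\pm A$, where $A>\sup|f|$. Both signs occur equally often. Then $L_k=\frac12|r|^2+A\mp f(x_k)$, so Assumption 1.2.(i) holds.

Condition (iii) reduces to the following fact. If

$$\sum_j\big[s_j\tanh(\theta_j\cdot x+b_j)+(u_j\cdot x)\tanh'(\theta_j\cdot x+b_j)\big]\equiv0,\qquad u_j\perp\theta_j,$$

then all $s_j$ and $u_j$ vanish. Indeed, the neurons have poles on distinct complex hyperplanes. The double poles force $u_j=0$, and the simple poles then force $s_j=0$. By compactness, finitely many ambiguous inputs suffice for (iii).

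Condition (ii) holds for almost all clean labels. Suppose some output weight vanishes at a point of $\Gamma$. By (ii) we can open all the other gates, and we can then turn the unused neuron so that $J_j\ne0$. Assumption 1.3 therefore holds with $n=2$, and the lifetime exponent is $1/3$.

**Networks of any depth.** Take $\beta$ as in (11) and

$$L_k=\tfrac12|A\beta|^2+\tfrac12|\beta-y_k|^2.$$

Suppose that each of the $n$ column blocks $A_l$ of $A$ is onto and has a nonzero kernel. Since $|\beta|=1$, the mean loss is $\frac12|A\beta|^2$ plus a constant. Differentiating (11) gives

$$|\mathrm d\beta|^2=\sum_lG_l^2|\mathrm d\theta_l|^2,\tag{20}$$

so $\hat\sigma\hat\sigma^\top=I$.

With the closed gates held at zero, $\theta\mapsto\beta$ is a submersion onto the unit sphere of the blocks with $G_l\ne0$. Where $A\beta=0$, the map $A$ is onto on the tangent space of that sphere. This gives (ii).

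Now close all gates and choose $v_l\in\ker A_l$ and $\theta_{n-1}\in\ker A_{n-1}$. At this point, with the gates held fixed, $J^{(l)}$ is the restriction of $A_l$ to the orthogonal complement of a kernel vector, and so is onto. Thus Assumption 1.3 holds with depth $n$.

## 6 CONCLUSION

When parts of a network are normalized separately, rare fluctuations of their norms can determine the lifetime of a local equilibrium. The exponent $1/2$ becomes $1/3$ for two-layer networks with a redundant neuron. At depth $n$ it is at most $1/(n+1)$, with equality in the solvable chain.

All results concern the SDE model with scalar gates and with noise along the minima. A matching lower bound for general networks of depth $n\ge3$, matrix-valued gates, and the discrete iteration (1) are not settled here.

## A PROOFS FOR SECTION 3

### A.1 TRACKING IN THE PRESENCE OF A LARGE DRIFT

Call an adapted function of $(s,\zeta)$ *regular* if it and each of its $\zeta$-derivatives are bounded and Lipschitz in $s$, with deterministic bounds.

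**Lemma A.1.** *Suppose that, while $|\zeta|\le\delta$,*

$$\mathrm d\zeta=\big(-\mu_sF_s(\zeta)R_s(\zeta)+b_s\big)\mathrm ds+H_s\,\mathrm dB_s.$$

*Assume that $\mu_s\ge0$ is locally bounded, $F$ and $R$ are regular, $R_s(0)=0$, and $(\partial R)F\succeq cI$. Assume also that $b$ and $H$ are bounded and $HH^\top\succeq cI$. Then there are $\delta',C>0$, independent of $\mu$, such that $|\zeta_0|\le\delta'$ implies*

$$\mathbb P\big(|\zeta_s|<\delta\text{ for all }s\le S\big)\ge e^{-C(1+S)}.$$

*Proof.* Put $Q=F((\partial R)F)^{-1}$ and

$$V=|\zeta-QR|^2+|R|^2.$$

Then $V\asymp|\zeta|^2$ and $\zeta\cdot\nabla V=2V+O(|\zeta|^3)$. Hence $|\nabla V|^2\ge cV$ near $0$.

Differentiate along the field $Y=-FR$. Since $Q(\partial R)F=F$, we have $Y(\zeta-QR)=-(YQ)R=O(|R|^2)$. Therefore, near $0$,

$$YV\le C|\zeta||R|^2-2c|R|^2\le0.$$

So the drift of $V$ is at most $C$, whatever $\mu$ is.

We finish with a barrier of Krylov–Safonov (1981) type. Fix a small $h>0$, put $y=h-V$, and stop when $y=0$. The drift of $y^3$ is at least $-Cy^2+cyV$. This is nonnegative when $y/h$ is small, and is at least $-C'y^3$ otherwise. Thus $e^{C's}y^3$ is a submartingale. If $V_0\le h/2$, the probability of not stopping by time $S$ is at least $e^{-C'S}/8$. $\square$

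*Proof of Proposition 3.2.* Use the time $s=\int\nu\,\mathrm dt$. Write $\theta_j=\exp_{\bar\theta_j}(\rho_j\zeta_j)$, identifying tangent spaces by parallel transport along the itinerary. Let $E_j$ be the inverse differential of the exponential map at $\rho_j\zeta_j$.

By (a), $\rho_j\le C$ and $\rho_{j^+}\le C|\bar w_j|$. By (a) and (b), $|\mathrm d\bar\theta_j/\mathrm ds|\le C\rho_j$. The same conditions bound the logarithmic $s$-derivatives of $\bar w_j$, $\bar\gamma_j$, $\nu$, $\rho_j$ and $\bar\kappa_j$.

On a small ball $|\zeta|\le\delta_0$, it follows that $E_j$, smooth functions of $\theta$, and $e_j=G_j/|\bar G_j|$ are regular, with $|e_j|\asymp1$. While $\zeta$ stays in this ball, $q_j\asymp\bar q_j$. By (7), $k_j=(\bar\gamma_j/\gamma_j)^{1/2}$ is then bounded above and below, and is Lipschitz in $s$.

Define

$$F_j=k_je_jE_jJ_j^\top,\qquad R=\frac{\sqrt\nu}{\bar\kappa}(r-\bar r),\qquad\mu=\frac{\bar\kappa}{\varepsilon\nu},\qquad H_j=k_je_jE_j\hat\sigma_j.$$

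Equation (6) takes the form in Lemma A.1. The term $b$ collects:

- the motion of the center and the change of the widths, both $O(1)$;
- Itô corrections, which are $O(\bar\omega_j/(\nu\rho_j))=O(\rho_j)$;
- the term $-F\bar r/(\varepsilon\sqrt\nu)$, which is bounded by (c).

Moreover, $\partial_{\zeta_j}R=(\bar\kappa_j/\bar\kappa)e_jJ_jE_j^{-1}$. Hence $R$ is regular, and

$$(\partial R)F=\sum_j\frac{\bar\kappa_j}{\bar\kappa}\,k_je_j^2J_jJ_j^\top.$$

By (d), after decreasing $\delta_0$, this matrix is uniformly positive for $t\le T_0$. After $T_0$, $\mu$ is bounded. There we absorb $-\mu FR$ into $b$, set $\mu=0$, and freeze the functions $F$ and $R$. Finally, $HH^\top\succeq cI$ by Assumption 1.2.(iii). Lemma A.1 applies. $\square$

### A.2 RETURNING TO THE START OF THE CASCADE

*Proof of Lemma 3.5.* Put $A=1+\mathbb ES$. By (8), $\mathbb E\int_0^S\Omega\le CA$. By (9) and (10), $\mathbb E\int_0^S|r|^2\le C\varepsilon A$. The expected time during which $\Omega>\Lambda$ or $|r|>\Lambda\sqrt\varepsilon$ is therefore at most $CA/\Lambda$.

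A gate $w_j$ has drift $O((1+\omega_{j^+})/\varepsilon)$. Near $0$, its quadratic variation grows at rate at least $c\omega_{j^+}$. Apply Itô's formula to the even function $f$ with $f(0)=0$ and $f''=\mathbf 1_{[-a,a]}$. It gives

$$\mathbb E\int_0^S\mathbf 1_{\{|w_j|\le a\}}\,\omega_{j^+}\le CaA/\varepsilon.$$

If $|G_{j^+}|\ge\varepsilon^k$ and $|G_j|<\varepsilon^{3k+2}$, then $\omega_{j^+}\ge c\varepsilon^{2k}$ and $|w_j|\le\varepsilon^{2k+2}$. The expected time spent in such states is thus at most $C\varepsilon A$. Induction from the roots shows that, for large $\Lambda$, the expected time with $\min_j|G_j|<\varepsilon^\Lambda$ is $O(\varepsilon A)$. $\square$

*Proof of Lemma 3.6.* We open the gates at their natural diffusive speed, which keeps $\kappa$ bounded.

*Construction.* By Assumption 1.2.(ii), there is $a_0\in(0,1)$ such that, near $\Gamma$, $\mathrm dr$ and the $\mathrm dw_i$ with $|w_i|\le2a_0$ are independent. For any weights $\kappa_j\ge G_j^2/\sqrt{\gamma_+}$, the map

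$$u\longmapsto\Big(\sum_j\kappa_jJ_ju_j,\ \big(\mathrm dw_i(u)\big)_{|w_i|\le2a_0}\Big)\tag{21}$$

is onto. To see this, first match the gate components. Then correct the first component by adding $G_jy_j/\kappa_j$ to $u_j$, where $y$ is annihilated by these $\mathrm dw_i$ and has the required value of $\mathrm dr(y)$. Add nothing when $\kappa_j=0$.

A partition of unity gives a linear solution operator that enforces the first equation and those with $|w_i|\le a_0$. It is smooth in $\theta$ and the weights, and hence bounded when the weights are bounded.

Start $(\bar\theta,\bar\gamma)$ at the given state, and drop the bars for the rest of the proof. Set $\dot\theta_j=\gamma_j^{-1/2}G_ju_j$, with $u$ chosen by this operator so that

$$\dot r=-\varepsilon^{-1}r(0)\mathbf 1_{\{t\le\varepsilon\}},\qquad w_i\dot w_i=\omega_{i^+}\quad\text{when }|w_i|\le a_0.\tag{22}$$

The path lies in $\Gamma$ after time $\varepsilon$. Each $a_i=\min(|w_i|,a_0)$ is nondecreasing. Once all factors of $G_j$ have reached $a_0$, we have $\omega_j\ge c$. By induction from the roots, all gates reach $a_0$ in bounded time. One time unit later, all $\gamma_j\ge c$. This defines $T_c$.

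*The weights stay bounded.* Let $A_j$ be the product of the $a_i$ over the factors of $G_j$, so that $A_j\asymp|G_j|$. By (22), summing over these factors,

$$\frac{\mathrm d}{\mathrm dt}A_j^2\le2\sum_iG_{i^+}^2\omega_{i^+}=2\sum_i\kappa_{i^+}^2.$$

The roots have bounded weights. If all ancestors of $j$ have bounded weights, then for $t\le T_c$,

$$A_j(t)^4\le A_j(0)^4+C\int_0^tA_j^2\le C\gamma_j(t).$$

The last step uses $A_j(0)^4\le\Lambda\gamma_j(0)$ and (7). Thus $\kappa\le C$ by induction, and $\mathcal K\asymp I$.

*The rate.* Put

$$\nu=1+\frac1{t+\varepsilon}+\Omega+\sum_i\frac{\omega_{i^+}}{w_i^2}.$$

By (22), $|u|\le C\sqrt\nu$. The logarithmic derivatives of $w_i$ and $\gamma_j$ are therefore $O(\nu)$. Conditions (a)–(d) follow, with $T_0=T_c$.

Moderation gives $|w_i(0)|\ge\varepsilon^\Lambda$ and $\gamma_j(0)\ge\varepsilon^{2\Lambda}/\Lambda$. By (8) and (22), $\int_0^{T_c}\nu\le C\log(1/\varepsilon)$. Apply Proposition 3.2. $\square$

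*Proof of Lemma 3.7.* Let $\tilde\Gamma$ be the set of $z$ whose block directions lie in $\Gamma$, and let $P$ be the orthogonal projection onto its tangent space. It is a manifold of minima, and the Hessian of $L$ is nondegenerate in the normal directions. On $[0,1]$, all block norms stay in a fixed compact subset of $(0,\infty)$.

We use two classical results.

- By Katzenberger (1991, Theorem 6.3), if $z(0)\to z_0\in\tilde\Gamma$ as $\varepsilon\to0$, then (5) converges in law on $[0,1]$. The limit is a diffusion on $\tilde\Gamma$ with smooth drift and noise fields $P\sigma_k$.
- By Stroock & Varadhan (1972), the support of this diffusion contains the solutions obtained by replacing the noise, in Stratonovich form, by piecewise constant controls.

By compactness, it suffices to show that the limit has $\theta(1)\in O$ with positive probability. Using large controls during a short final interval, it suffices to show that the flows of $\pm P\sigma_k$ act transitively on each slice of $\tilde\Gamma$ with fixed block norms. These fields are tangent to the slices, and each slice is a copy of $\Gamma$.

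By (iii), the fields span every tangent vector of the slice that is supported on blocks with $G_j\ne0$. In particular, an orbit through a point with all gates open is an open set.

At any other point, choose a closed gate $w_i$ with $G_{i^+}\ne0$. By (ii), some tangent vector changes $w_i$. Deleting its components in the blocks with $G_j=0$ keeps it tangent. So a short flow opens $w_i$ without closing another gate.

Repeating this, every orbit contains a point with all gates open. All orbits are therefore open, and connectedness gives transitivity. $\square$

## B EXITING TIME IN THE SOLVABLE CHAIN

By (20), $q_l=m_lG_l^2$, and the blocks receive independent isotropic noise. The mean loss depends only on the innermost block. We may therefore construct the outer blocks, $l\le n-2$, from independent spherical Brownian motions run at the clocks

$$u_l(t)=\int_0^t\omega_l=\frac1{2m_l}\log\frac{e^{4t}\gamma_l(t)}{\gamma_l(0)}.\tag{23}$$

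The clock $u_l$ depends only on blocks $0,\dots,l-1$. Also $\gamma_0(t)\to m_0/2$, and the ratio $x_l=\gamma_{l+1}/\gamma_l$ satisfies

$$\frac{\mathrm dx_l}{\mathrm du_l}=2m_{l+1}w_{l+1}^2-2m_lx_l.\tag{24}$$

Use the time $\mathrm ds=\mathrm dt/(\varepsilon\sqrt{\gamma_{n-1}})$ for the innermost block. Conditionally on the outer blocks, it has generator $-\nabla U\cdot\nabla+\frac T2\Delta_{\mathbb S}$, with temperature

$$T=\varepsilon\kappa_{n-1}=\frac1N\Big(\gamma_0^{-1}\prod_{l=0}^{n-2}h_l\Big)^{1/2},\qquad h_l=\frac{w_{l+1}^4}{Nx_l},\qquad N=\varepsilon^{-\frac2{n+1}}.\tag{25}$$

### B.1 THE COST OF HEATING ONE LAYER

The following is a weighted, spherical version of the small-ball estimate of Cameron & Martin (1944).

**Lemma B.1.** *Let $w$ be a coordinate of Brownian motion on $\mathbb S^m$, and let $\mathrm dx/\mathrm du=2m'w^2-2mx$ with $x(0)>0$. For $a\in[0,1)$, put*

$$\psi(a)=1+\tfrac1{2m}-\sqrt{1-a^2},\qquad I(a)=m'\psi(a)^2.$$

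*Let $p=\mathbb P(x(u)\le\xi,\ |w(u)|\ge a)$. For each $\delta>0$ there is $u_*$ such that, for all small $\xi$ and all initial states:*

*(1) if $u\ge u_*$, then $p\le e^{-(I(a)-\delta)/\xi}$;*

*(2) if $e^{-2mu}(1+x(0))\le\xi^{3/2}$, then $p\ge e^{-(I(a)+\delta)/\xi}$.*

*Proof.* At time $1$, the density of the Brownian motion is bounded above and below. By reversibility, up to constant factors we may replace its reversal on $[1,u]$ by a Brownian motion with uniform initial law. Write $w_s$ for its coordinate, and $Z_S=\int_0^Se^{-2ms}w_s^2\,\mathrm ds$. Then

$$2m'Z_{u-1}\le x(u)\le2m'Z_{u-1}+Ce^{-2mu}(1+x(0)).$$

The function $\phi=1-\sqrt{1-w^2}$ satisfies $|\nabla\phi|=|w|$ away from the poles. It also satisfies $\Delta_{\mathbb S}\phi\le1$ as a distribution, and $\Delta_{\mathbb S}\phi=1-O(w^2)$ near $w=0$. Let $g_s=g_0e^{-ms}$.

*(1)* Smooth $\phi$ near the poles, keeping $0\le\phi\le1$, $|\nabla\phi|\le|w|$, and $\phi\ge1-\sqrt{1-a^2}$ on $\{|w|\ge a\}$. Let $\mathcal E$ be the stochastic exponential of $-\int_0^Sg\nabla\phi\cdot\mathrm dB$. If $|w_0|\ge a$, Itô's formula for $g\phi$ gives

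$$\log\mathcal E\ge g_0\big(\psi(a)-2e^{-mS}-Ce^{mS}Z_S\big)-\tfrac12g_0^2Z_S.$$

Take $S$ large and $g_0=2m'\psi(a)/\xi$. On $\{2m'Z_S\le\xi\}$, the right side is at least $(I(a)-\delta/2)/\xi$. Since $\mathbb E\mathcal E=1$, (1) follows with $u_*=S+1$.

*(2)* Condition on a starting point with $|w_0|$ slightly above $a$, and write $\psi=\psi(|w_0|)$. By Girsanov's theorem, add the drift $-g\nabla\phi$ on $[0,u-1]$, with $\phi$ unmodified. Call the new law $\mathbb Q$, and put $\mathcal M=\int g\nabla\phi\cdot\mathrm dB^{\mathbb Q}$. The Itô–Tanaka formula and $\phi\ge0$ give

$$g_0^2Z_{u-1}\le g_0\psi+\mathcal M.$$

Hence $\mathbb E_{\mathbb Q}\mathcal M^2=g_0^2\,\mathbb E_{\mathbb Q}Z_{u-1}\le g_0\psi$. As $g_0\to\infty$, with $\mathbb Q$-probability tending to one,

$$Z_{u-1}\le\frac{\psi+o(1)}{g_0},\qquad\log\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\tfrac12g_0^2Z_{u-1}-\mathcal M\le g_0\Big(\frac\psi2+o(1)\Big).$$

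Choose $g_0=2m'\psi(1+\delta')/\xi$ with $\delta'>0$ small. $\square$

For $b>1$, the minimum of $(b-y)/(1-y^2)$ over $y\in[0,1)$ is $(b+\sqrt{b^2-1})/2$. The rate $I_l$ corresponding to (24) therefore satisfies

$$\min_aI_l(a)/a^4=c_l,\tag{26}$$

with a minimizer $a_l\in(0,1)$. Denote the limit in Theorem 2.4 by $\mathcal I$. Then

$$\mathcal I=\min_{h_l>0}\Big[\sum_lc_lh_l+\Delta\Big(\frac{2m_0}{\prod_lh_l}\Big)^{1/2}\Big].\tag{27}$$

This is the arithmetic–geometric mean inequality, applied after splitting the last term into two equal halves.

### B.2 PROOF OF THEOREM 2.4

Below, $\delta>0$ is arbitrarily small and may change from line to line.

*Upper bound on $\tau$.* Let $(h_l^*)$ attain (27). Start from any state with $\theta_{n-1}\in D$ and all $\gamma_l\le\gamma_+$. At time $t_1=n\log N$, consider the events

$$|w_{l+1}|\ge a_l,\qquad\frac1{\Lambda N}\le x_l\le\frac{a_l^4}{h_l^*N}.\tag{28}$$

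If they hold for the preceding layers, then $\gamma_l(t_1)\asymp N^{-l}$. By (23),

$$e^{-2m_lu_l(t_1)}(1+x_l(0))\le\frac{2\gamma_+e^{-4t_1}}{\gamma_l(t_1)}\le N^{-2}.$$

So Lemma B.1 applies conditionally on those layers. For large fixed $\Lambda$, part (1) shows that the lower restriction on $x_l$ removes a negligible probability. By part (2), all the events (28) hold with probability at least $\exp(-N(\sum_lc_lh_l^*+\delta))$.

The next $S$ units of $s$-time, for fixed $S$, last $O(N^{-n})$ in $t$-time. During them, each $\gamma_l$ changes by a factor $1+o(1)$, and the outer clocks advance by $o(1)$. With probability tending to one, throughout this interval,

$$\frac{1-\delta}N\Big(\frac2{m_0}\prod_lh_l^*\Big)^{1/2}\le T\le\frac CN.$$

From each point of $D$ there is a path $\varphi$, of uniformly bounded duration, that leaves $\overline D$ and has $\frac12\int|\dot\varphi+\nabla U|^2\le2\Delta+\delta$. It descends close to the critical manifold, moves slowly along it, and ascends a reversed gradient line. Girsanov's theorem along this path gives conditional exit probability at least $\exp(-(2\Delta+2\delta)/\min T)$.

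By (27), the exit probability within time $t_1+1$ is at least $e^{-(\mathcal I+\delta)N}$, uniformly in the starting state. Repeating the attempt gives $\mathbb P(\tau>e^{(\mathcal I+2\delta)N})\to0$.

*Lower bound on $\tau$.* For the fixed initial state, Lemma B.1.(1) holds for all $u\ge0$, because $x(u)\ge x(0)e^{-2mu}$. Divide the range of each gate into short intervals, use (26), and condition successively on the layers. For fixed $h'_l\ge0$ this gives, uniformly in $t$,

$$\mathbb P\big(h_l(t)\ge h_l'\text{ for all }l\big)\le\exp\Big(-N\Big(\sum_lc_lh_l'-\delta\Big)\Big).\tag{29}$$

Let $T_k$ be the maximum of $T$ on $[k,k+2]$. By Lemma B.1.(1) and (7), all $\gamma_l\ge N^{-2n}$ on this interval, except with probability $e^{-cN^2}$. On that event, the clock rates and the derivatives of $T$ with respect to the state are bounded by powers of $N$. Brownian increment bounds then show that $T_k$ exceeds the maximum over a grid of $N^C$ times by at most $N^{-2}$, again except with probability $e^{-cN^2}$.

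Combine this with (25), (27) and (29), dividing the range of $(h_l)$ into finitely many boxes. We obtain

$$\mathbb E\,e^{-(2\Delta-\delta')/T_k}\le e^{-(\mathcal I-\delta)N}\tag{30}$$

for small $\delta'$ and all $k\ge k_0$, where $k_0$ is chosen so that $\gamma_0$ is close to $m_0/2$. For $k<k_0$, the same argument gives the bound $e^{-cN}$.

Now condition on the outer blocks. Put $b=2(1-\delta)/T_k$ and $f=e^{bU}$. On $[k,k+2]$, the drift of $f$ in $s$-time is at most $f\,(C-\delta b|\nabla U|^2)$. Since $\nabla U\ne0$ on $\overline D\cap\{U\ge\delta\}$, for large $b$ this is at most $-cbf+Cbe^{b\delta}$ inside $D$.

The interval $[k,k+1]$ has $s$-length at least $c/\varepsilon$. The expectation of $f\,\mathbf 1_{\{\tau>k+1\}}$ at time $k+1$ is therefore at most $Ce^{b\delta}$. Outside the exceptional event above, $[k+1,k+2]$ has $s$-length at most $N^C$. Optional stopping gives

$$\mathbb P\big(\tau\in(k+1,k+2]\mid\text{outer blocks}\big)\le N^Ce^{-b(\Delta-2\delta)}.$$

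This inequality is trivial when $b$ is bounded. On $[0,1]$, the same drift bound and $U(\theta_{n-1}(0))<\Delta$ give $\mathbb P(\tau\le1)\to0$.

Take expectations, use (30), and sum over $k\le e^{(\mathcal I-2\delta)N}$. We conclude that $\mathbb P(\tau\le e^{(\mathcal I-2\delta)N})\to0$. $\square$
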